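# One-sided size bounds for tests of linear hypotheses in high-dimensional regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of a linear hypothesis in a Gaussian multivariate regression are usually calibrated by asymptotic approximations. We ask whether the errors of these approximations have a fixed sign at finite sample sizes. Bartlett's chi-square and Rao's $F$ approximation are shown to understate the $p$-value of Wilks' $\Lambda$ at every sample size and level, apart from the known exact cases. Removing the squares from Rao's exponent gives an $F$ approximation that always overstates it. The random matrix correction of Bai, Jiang, Yao and Zheng exceeds every nominal level $\alpha\le5\%$ unless the dimension is close to the error degrees of freedom. Their two least-squares tests have size at least $\alpha$ for every design and covariance matrix. We then give a closed-form critical value that never exceeds its level and loses only $O(1/n)$ of it in high dimensions. As a byproduct, we find the growth rate of the dimensions at which Rao's approximation breaks down.

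## 1. Introduction

When the number of variables is comparable to the sample size, classical multivariate tests can reject a true hypothesis far too often. Much work has gone into explaining and correcting this failure. For linear hypotheses in regression, Bai, Jiang, Yao and Zheng (2013), hereafter BJYZ, derived a Gaussian limit for the likelihood ratio from random matrix theory. Ulyanov, Wakaki and Fujikoshi (2006) had given a Berry–Esseen bound for a normal approximation of the same statistic. He, Jiang, Wen and Xu (2021) extended the Gaussian limit to general growth rates and found the rates at which the chi-square approximations fail.

These results concern the magnitude of the error. This paper concerns its sign. BJYZ simulate five tests at the 5% level, and 36 of their 40 empirical sizes exceed 5%, although three of the tests were designed for high dimensions. Is there an inequality behind this?

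More precisely, consider the model and hypothesis
$$
\mathbf x_i=\mathbf B\mathbf z_i+\varepsilon_i\quad(1\le i\le n),\qquad H_0:\ \mathbf B_1=\mathbf B_1^*.\tag{1.1}
$$
The errors are i.i.d. $\mathcal N_p(0,\boldsymbol\Sigma)$, the fixed design $(\mathbf z_i)$ has full rank $q$, and $\mathbf B_1$ consists of the first $q_1$ columns of the $p\times q$ matrix $\mathbf B$. Put
$$
r=q_1,\qquad N=n-q,\qquad d=N-p,\qquad k=N-\tfrac12(p-r+1).
$$
We assume $d\ge0$ and $p,r\ge2$; if $p=1$ or $r=1$ there is an exact $F$ test. All probabilities are taken under $H_0$, all tests reject for large values, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Wilks' statistic $\Lambda_n=|\widehat{\boldsymbol\Sigma}|/|\widehat{\boldsymbol\Sigma}_0|$ compares the unrestricted and restricted maximum likelihood estimates of $\boldsymbol\Sigma$. By Anderson (2003, §8.4),
$$
W:=-\log\Lambda_n\ \overset{\mathcal D}{=}\ -\sum_{i=1}^p\log\mathrm{Beta}\Big(\frac{N-i+1}2,\frac r2\Big),\tag{1.2}
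$$
with independent terms. This law can be computed numerically (Witkovský, 2018), but it is usually replaced by one of the following.

- The classical test (LRT) refers $nW$ to $\chi^2_{pr}$.
- The Bartlett–Box correction (BBC) refers $kW$ to $\chi^2_{pr}$.
- Rao (1951) treats a power of $\Lambda_n$ as a beta variable. This gives the $F$ statistic printed by standard software.
- The corrected test of BJYZ (CLRT) refers $T_n=(W-\mu_0)/\sqrt\upsilon$ to $\mathcal N(0,1)$.

Evaluated at the actual dimensions, the constants of the CLRT are (see §5)
$$
\begin{aligned}
\upsilon&=2\log\frac{N(d+r)}{d(N+r)},\\
\mu_0&=(N+r)\log(N+r)-(d+r)\log(d+r)-N\log N+d\log d+\frac\upsilon4 .
\end{aligned}\tag{1.3}
$$

For fixed $p,r$ and large $n$, the sign of the error can be read from the expansions of Box (1949) and Rao (1951). For small dimensions, that of the BBC is visible in the tables of Schatzoff (1966). We know of no earlier inequality of this kind valid for all dimensions and sample sizes.

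In §2 we state tail inequalities for sums of gamma variables. In §3 we determine the sign of the error for the four calibrations above and for the two least-squares tests of BJYZ, and we construct a correction that keeps its level. The multiple sample problem is treated in §4. The longer proofs are postponed to §5.

## 2. Tail inequalities for sums of gamma variables

Let $Z\sim\mathcal N(0,1)$ and $G_i\sim\mathrm{Gamma}(\gamma_i)$ be independent, and consider a finite sum
$$
S=\tau Z+\sum_i b_i(G_i-\gamma_i),\qquad \tau,b_i\ge0,\qquad \sigma^2=\operatorname{Var}S>0.\tag{2.1}
$$
We call the $\gamma_i$ shapes and the $b_i$ scales. Centred nonnegative Gaussian quadratic forms correspond to $\gamma_i=1/2$.

**Theorem 2.1.**

*(i) If all shapes are at least $1/2$, then*
$$
P(S>z\sigma)\ge1-\Phi(z)\qquad\text{for all } z\ge 8/5 .
$$

*(ii) If all scales are at most $a$, $\sigma^2\le\gamma a^2$ and $G\sim\mathrm{Gamma}(\gamma)$, then*
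$$
P(S>x)\le P\big(a(G-\gamma)>x\big)\qquad\text{for all } x\ge a\big(2+\sqrt{\gamma+2}\big).
$$

Part (i) covers the 5% point $z=1.645$. It fails at the 10% point, where the left side is about $0.094$ for $S=\chi^2_1-1$.

The proof perturbs pairs of scales, a method taken from Székely and Bakirov (2003). Hallman (2024) applied that method at fixed variance. He obtained comparisons of this type, including (ii), beyond a threshold defined by inflection points, and left the location of the threshold as a conjecture. His threshold can exceed $3\sigma$ (his Theorem 5), so reaching the 5% point in (i) needs a further argument. Part (ii) is included because we need an explicit threshold.

We also use some standard facts on infinitely divisible laws. Say that $X\ge0$ has *kernel* $\kappa\ge0$ if
$$
Ee^{-tX}=\exp\Big\{-\int_0^\infty(1-e^{-2tu})\,\kappa(u)\,\frac{du}u\Big\},\qquad t\ge0.
$$
Its $j$-th cumulant is then $2^j\int_0^\infty u^{j-1}\kappa(u)\,du$. The variables $(2/\lambda)\mathrm{Gamma}(\gamma)$ and $-s\log\mathrm{Beta}(\beta,\gamma)$ have kernels
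$$
\gamma e^{-\lambda u}\qquad\text{and}\qquad e^{-2\beta u/s}\,\frac{1-e^{-2\gamma u/s}}{1-e^{-2u/s}} .\tag{2.2}
$$
If $X_1,X_2$ have kernels $\kappa_1\le\kappa_2$, then $X_2\overset{\mathcal D}=X_1+J$, where $J\ge0$ is independent of $X_1$ and has kernel $\kappa_2-\kappa_1$.

Finally, splitting $X$ into many i.i.d. parts in the Berry–Esseen theorem gives
$$
\sup_x\Big|P\Big(\frac{X-EX}{\operatorname{sd}X}\le x\Big)-\Phi(x)\Big|\le C\,\frac{E(X-EX)^3}{(\operatorname{sd}X)^3}.\tag{2.3}
$$

## 3. The size of tests of a general linear hypothesis

Write $\xi=e^{-u}$. By (1.2) and (2.2), $W$ has kernel
$$
\kappa(u)=\xi^{d+1}\frac{(1-\xi^p)(1-\xi^r)}{(1-\xi)(1-\xi^2)}
=e^{-ku}\,\frac{\sinh(pu/2)\sinh(ru/2)}{\sinh(u/2)\sinh u}.\tag{3.1}
$$

### 3.1. The chi-square and $F$ approximations

For $s>0$ such that $f_s=ks-(pr-2)/2$ is positive, let $X_s=-s\log\mathrm{Beta}(f_s/2,pr/2)$. Its tail is
$$
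P_s(w)=P(X_s>w)=P\Big(F_{pr,\,f_s}>\frac{f_s}{pr}\,(e^{w/s}-1)\Big).
$$
Define
$$
s_1=\frac{pr-2}{p+r-3},\qquad s_2=\Big(\frac{p^2r^2-4}{p^2+r^2-5}\Big)^{1/2}.
$$
Rao's $p$-value is $P_{s_2}(W)$.

**Theorem 3.1.** *Let $p,r\ge3$. For every $N\ge p$ and every $w>0$,*
$$
P(\chi^2_{pr}>nw)<P(\chi^2_{pr}>kw)<P_{s_2}(w)<P(W>w)<P_{s_1}(w).\tag{3.2}
$$
*The ratio $P(W>w)/P_{s_2}(w)$ is nondecreasing in $w$ and tends to infinity.*

*Both exponents are best possible. If $s>s_1$, then $P_s(w)<P(W>w)$ for large $w$. If $s<s_2$ and $N$ is large, then $P_s(w)>P(W>w)$ for some $w$.*

*If $\min(p,r)=2$, then $s_1=s_2=2$, and (3.2) holds with equality in its last two places.*

Thus the LRT, the BBC and Rao's test are liberal at every level, apart from Rao's exact cases. The relative error of Rao's $p$-value is largest when that $p$-value is smallest.

*Proof.* By (2.2), $X_s$ has kernel
$$
\kappa_s(u)=e^{-ku}\,\frac{\sinh(pru/(2s))}{\sinh(u/s)} .
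$$
This function decreases strictly in $s$ to $\frac{pr}2e^{-ku}$, the kernel of $\chi^2_{pr}/k$. Also $n>k$. If $\min(p,r)=2$, then $\kappa=\kappa_{s}$ with $s=2$. So for (3.2) it remains to show that
$$
\kappa_{s_2}(u)<\kappa(u)<\kappa_{s_1}(u),\qquad u>0,\quad p,r\ge3.\tag{3.3}
$$
This also gives $s_2>s_1$, hence $f_{s_2}>f_{s_1}=s_1(d+1)>0$.

By symmetry of (3.3), take $p\le r$. Let $j\in\{1,2\}$, $s=s_j$ and $M=p^j+r^j-1-2^j$. Then
$$
s^j=\frac{(pr)^j-2^j}{M},\qquad s^j-2^j=\frac{(p^j-2^j)(r^j-2^j)}M,\qquad p^j-s^j=\frac{(p^j-1)(p^j-2^j)}M .
$$
Hence $2<s<p$, and $2/s<1<2<p\le r<pr/s$. Define
$$
\mathcal L(\psi)=\Big(-\int_{2/s}^1+\int_2^p-\int_r^{pr/s}\Big)\psi(y)\,\frac{dy}y .
$$
The triples $(2/s,p,r)$ and $(1,2,pr/s)$ have the same product and the same sum of $j$-th powers. Therefore $\mathcal L(1)=\mathcal L(y^j)=0$. Moreover,
$$
\log\frac{\kappa(u)}{\kappa_s(u)}=\mathcal L(\psi_u),\qquad 
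\psi_u(y)=\frac{uy}2\coth\frac{uy}2=1+\sum_{l\ge1}\frac{2u^2y^2}{u^2y^2+4\pi^2l^2}.
$$
The function $\psi_u$ is strictly convex in $y$, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. By the series, it is strictly concave in $y^2$.

We now use the classical two-crossings argument. Subtract from $\psi_u$ the affine function of $y^j$ that agrees with it at $y=2$ and $y=p$; this leaves $\mathcal L(\psi_u)$ unchanged. For $j=1$ the remainder is negative on $(2,p)$ and positive outside $[2,p]$, so $\mathcal L(\psi_u)<0$. For $j=2$ the signs are reversed. This proves (3.3).

Write $W\overset{\mathcal D}=X_{s_2}+J$. The density of $X_{s_2}$ is log-concave, hence so is $P_{s_2}$. The ratio in the theorem equals $E\{P_{s_2}(w-J)/P_{s_2}(w)\}$ and is therefore nondecreasing.

The last term of (1.2) shows that $P(W>w)\ge ce^{-(d+1)w/2}$. On the other hand $P_s(w)=O(e^{-f_sw/(2s)})$, and $f_s/s>d+1$ when $s>s_1$. So $P(W>w)/P_s(w)\to\infty$ for every $s>s_1$.

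Finally, as $u\to0$,
$$
\frac{\kappa(u)}{\kappa_s(u)}=1+\frac{u^2}{24}\Big(p^2+r^2-5-\frac{p^2r^2-4}{s^2}\Big)+O(u^4).
$$
For $s<s_2$ the bracket is negative. Watson's lemma then gives $EW-EX_s=2\int(\kappa-\kappa_s)\,du<0$ for large $k$. ∎

The proof also gives, for all $p,r\ge2$,
$$
\tfrac{pr}2e^{-ku}\le\kappa_{s_2}\le\kappa\le\kappa_{s_1}\le\tfrac{pr}2e^{-(d+1)u},\tag{3.4}
$$
the last step following from (2.2). The size of $J$ determines when Rao's approximation can be used.

**Proposition 3.1.** *Fix $\alpha\in(0,1)$. Let $N\to\infty$ with $p,r\ge3$ and $p+r=O(d)$. The size of Rao's test tends to $\alpha$ if and only if $pr=o(N^{8/5})$. It tends to $1$ if $pr/N^{8/5}\to\infty$.*

For $p=q=r$ the boundary is $p\asymp n^{4/5}$. The corresponding boundaries of He et al. (2021) are $n^{1/2}$ for the LRT and $n^{2/3}$ for the BBC.

### 3.2. The corrected LR test

From now on $d\ge1$. Define
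$$
A(u)=\xi^d(1-\xi^p)(1-\xi^r),\qquad I=\int_0^\infty A(u)\,du=\frac1d-\frac1N-\frac1{d+r}+\frac1{N+r}.
$$
Integrating this identity once and twice with respect to $d$, with $p,r$ fixed, turns (1.3) into
$$
\upsilon=2\int_0^\infty\frac{A(u)}u\,du,\qquad \mu_0=\int_0^\infty\frac{A(u)}{u^2}\Big(1+\frac u2\Big)du.\tag{3.5}
$$

If $p$ or $r$ is even, $W$ is known to be a sum of exponential variables (see Coelho, 1998). The next lemma also covers the remaining case, and relates the kernel to (3.5).

**Lemma 3.1.** *There are finite sums $W_-$ and $W_+$ of independent gamma variables, with shapes at least $1/2$ and scales at most $2/(d+1)$, whose kernels satisfy*
$$
\frac{A(u)}{2u^2}\Big(1+\frac u2-\frac{5u^2}{18}\Big)\le\kappa_-(u)\le\kappa(u)\le\kappa_+(u)\le\frac{A(u)}{2u^2}\Big(1+\frac u2\Big).
$$

Consequently $W$ lies stochastically between $W_-$ and $W_+$, and each $V\in\{W_-,W,W_+\}$ satisfies
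$$
0\le\mu_0-EV\le\tfrac5{18}I,\qquad 0\le\upsilon+I-\operatorname{Var}V\le\tfrac59\int_0^\infty uA(u)\,du.\tag{3.6}
$$

**Theorem 3.2.** *Assume that $p\le0.9N$ and $p\le N-5$. Then, for every $r\ge2$ and every $\alpha\le0.05$,*
$$
P(T_n>z_\alpha)>\alpha .
$$

*Proof.* The ratio $A(u)/\{\xi^d(1-\xi^2)^2\}$ is nonincreasing in $u$. So the mean of the density $A/I$ is largest when $p=r=2$, which gives
$$
\frac1I\int_0^\infty uA(u)\,du\le\frac1d+\frac1{d+2}+\frac1{d+4}<0.46 .
$$
Let $\mu_-$ and $\sigma_-^2$ be the mean and variance of $W_-$. By (3.6), $\sigma_-^2\ge\upsilon+0.74I$. We also have $\upsilon\le2\log(N/d)\le2\log10$, $I\le1/5$ and $z_\alpha>1.644$. Hence
$$
z_\alpha(\sigma_--\sqrt\upsilon)\ge\frac{1.644\times0.74\,I}{\sqrt\upsilon+\sqrt{\upsilon+I}}\ge\frac{1.644\times0.74}{4.34}\,I>\frac5{18}I\ge\mu_0-\mu_- .
$$
By Theorem 2.1(i),
$$
P(T_n>z_\alpha)\ge P(W_->\mu_0+z_\alpha\sqrt\upsilon)>P(W_->\mu_-+z_\alpha\sigma_-)\ge\alpha .\qquad∎
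$$

**Remark 3.1.** We have not optimized the constants $0.9$ and $5$, but some restriction is necessary. Fix $d$ and $\alpha$, and let $p,r\to\infty$. Then $\sigma=\operatorname{sd}W\to\infty$ and $\sigma-\sqrt\upsilon\to0$ by (3.6). The third cumulant stays bounded, by Lemma 3.1. By (5.6) below, $\liminf(\mu_0-EW)\ge1/\{12(d+1)\}$. So (2.3) gives, for some $c>0$,
$$
P(T_n>z_\alpha)\le1-\Phi(z_\alpha+c/\sigma)+O(\sigma^{-3}),
$$
which is eventually smaller than $\alpha$.

### 3.3. The two least-squares procedures

Under $H_0$, the matrix $\mathbf D=\widehat{\mathbf B}_1-\mathbf B_1^*$ is centred Gaussian. Let $\mathbf A_{11:2}$ be the Schur complement in $\sum_i\mathbf z_i\mathbf z_i'$ that corresponds to the tested regressors. The tests ST1 and ST2 of BJYZ use
$$
M_{n,1}=\operatorname{tr}(\mathbf D\mathbf D'),\qquad M_{n,2}=\operatorname{tr}(\mathbf D\mathbf A_{11:2}\mathbf D'),\qquad 
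\Gamma_{n,j}=\frac{M_{n,j}-EM_{n,j}}{\operatorname{sd}M_{n,j}} .
$$
As in their definition, the exact null moments are used here. Each $M_{n,j}$ is a nonnegative Gaussian quadratic form, so Theorem 2.1(i) applies directly.

**Proposition 3.2.** *For every design, every $\boldsymbol\Sigma$ and every $\alpha\le0.05$, we have $P(\Gamma_{n,j}>z_\alpha)\ge\alpha$ for $j=1,2$.*

### 3.4. A correction that keeps its level

We keep the centring $\mu_0$, increase the variance to $\upsilon+I$, and replace the normal law by a chi-square law with
$$
\nu=\tfrac12(d+1)^2(\upsilon+I)
$$
degrees of freedom, not necessarily an integer. With $\chi^2_{\nu,\alpha}$ its upper $\alpha$-quantile, put
$$
c_\alpha'=\mu_0+\frac{\max\{\chi^2_{\nu,\alpha}-\nu,\ 4+\sqrt{2\nu+8}\}}{d+1},\qquad 
c_\alpha=\min\{c_\alpha',\,P_{s_1}^{-1}(\alpha)\}.
$$

**Theorem 3.3.** *For all $p,r\ge2$, $N>p$ and $\alpha\in(0,1)$,*
$$
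P(W>c_\alpha)\le\alpha .
$$
*For fixed $\alpha\le0.15$, there is a constant $C_\alpha$ such that $P(W>c_\alpha)\ge\alpha-C_\alpha\nu^{-1/2}$. For such $\alpha$, the size tends to $\alpha$ along every sequence with $N-p\to\infty$ or $\min(p,r)\to\infty$.*

In the proportional regime of BJYZ, $\nu\asymp n^2$, so the loss of level is $O(1/n)$. The same rule is asymptotically exact for fixed $p$ and $r$.

*Proof.* Apply Theorem 2.1(ii) to $W_+-EW_+$, with $a=2/(d+1)$ and $\gamma=\nu/2$. By (3.6), $\operatorname{Var}W_+\le\gamma a^2$ and $EW_+\le\mu_0$. Hence
$$
P\Big(W>\mu_0+\frac x{d+1}\Big)\le P(\chi^2_\nu>\nu+x),\qquad x\ge4+\sqrt{2\nu+8}.
$$
So $P(W>c'_\alpha)\le\alpha$. By Theorem 3.1 the same holds for $P_{s_1}^{-1}(\alpha)$, and therefore for the smaller of these two constants.

Next put $\sigma_1^2=\upsilon+I=2\nu/(d+1)^2$. Since $I\le1/d$ and $\int uA\,du\le1/d^2$, (3.6) gives
$$
(\mu_0-EW)/\sigma_1=O(\nu^{-1/2}),\qquad \operatorname{Var}W/\sigma_1^2=1+O(\nu^{-1}).
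$$
The third cumulant of $W$ is at most that of $W_+$, hence at most $2a\sigma_1^2=O(\sigma_1^3\nu^{-1/2})$. Also $\chi^2_{\nu,\alpha}=\nu+z_\alpha\sqrt{2\nu}+O(1)$ with $z_\alpha>1$, so for large $\nu$ the maximum in $c_\alpha'$ is its first term. Now (2.3) yields $P(W>c'_\alpha)=\alpha+O(\nu^{-1/2})$.

It remains to treat subsequences on which $\nu$ is bounded. We have
$$
\nu\ge(d+1)^2\log\Big(1+\frac{pr}{d(d+p+r)}\Big).
$$
This excludes bounded $d$ with $\min(p,r)\to\infty$. If $d\to\infty$, it forces $pr$ to be bounded, because $p+r\le pr$. We may then fix $p$ and $r$. By (3.4), both $kW$ and $kX_{s_1}$ converge to $\chi^2_{pr}$, so $P(W>P_{s_1}^{-1}(\alpha))\to\alpha$. ∎

### 3.5. Comparison with the published simulations

The four configurations simulated by BJYZ all satisfy the assumptions of Theorem 3.2. Thus, for the five tests as defined above, the exact size is at least 5% in every one of their 40 cases. Their four smaller estimates, from $0.036$ to $0.048$, have a Monte Carlo standard error of about $0.007$.

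The last column below gives $(c'_{0.05}-\mu_0)/\sqrt\upsilon$, rounded up. Comparing $T_n$ with this number, in place of $1.645$, guarantees the 5% level.

| $(p,n,q,q_1)$ | CLRT sizes reported by BJYZ | $\nu$ | Guaranteed cut-off |
|---|---|---|---|
| $(10,100,50,30)$ | 0.056, 0.056 | 153 | 1.73 |
| $(20,100,60,50)$ | 0.047, 0.055 | 200 | 1.73 |
| $(30,200,80,60)$ | 0.060, 0.054 | 879 | 1.68 |
| $(50,200,80,70)$ | 0.056, 0.059 | 1188 | 1.68 |

## 4. The multiple sample significance test

Consider $q\ge3$ populations $\mathcal N_p(\boldsymbol\mu^{(i)},\boldsymbol\Sigma)$ with sample sizes $n_i\ge1$, and let $n=\sum n_i$. Equality of the means is a hypothesis of the form (1.1), with $r=q-1$ and $N=n-q$. The results of §3 therefore apply whatever the allocation of observations to groups. For many small groups they take the following form.

**Proposition 4.1.** *Fix $\alpha\le0.05$. Let $q\to\infty$ with $2q\le n=O(q)$ and $3\le p\le0.9(n-q)$.*

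1. *Rao's test has size greater than $\alpha$. Its size tends to $\alpha$ if and only if $p=o(q^{3/5})$.*
2. *The CLRT has size greater than $\alpha$ as soon as $n-q\ge50$.*
3. *The test $W>c_\alpha$ has size at most $\alpha$, and its size tends to $\alpha$.*

*Proof.* Here $N\asymp r\asymp d\asymp q$ and $d\ge N/10$. Apply Theorems 3.1–3.3 and Proposition 3.1. ∎

## 5. Proofs

### A lemma on inflection points

For a density $g$ and $b\ge0$, let $g_b$ be the density obtained by adding an independent exponential variable of mean $b$. Thus $g_0=g$. Write $g_{a,b}=(g_a)_b$.

**Lemma 5.1.** *Let $g$ be the density of $\mu+S$, with $S$ as in (2.1) and $\tau>0$.*

*(a) The function $g'$ has a single zero $x_0(g)$, where it changes from positive to negative. The function $g''$ has exactly two zeros $x_1(g)<x_2(g)$. It is negative between them and positive outside.*

*(b) For $b>0$, we have $x_0(g)<x_0(g_b)$ and $x_1(g)<x_1(g_b)<x_2(g)<x_2(g_b)$.*

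*(c) We have $x_0(g)\le\mu$ and $x_2(g)\le\mu+\sigma$.*

*Proof.* (a) We use Corollary 1.2 of Kwaśnicki (2020). It states that if an infinitely divisible law has a Lévy density $\ell$ on $(0,\infty)$ with $x\ell(x)$ completely monotone, then the $j$-th derivative of its convolution with any Gaussian density changes sign exactly $j$ times. Sums of gamma variables satisfy the hypothesis.

Apply this to $g$, and also to the density with $\tau^2/2$ in place of $\tau^2$. Convolving the latter with the remaining Gaussian expresses $g^{(j)}$ as a positive function times the two-sided Laplace transform of a function with $j$ sign changes. By the Descartes–Laguerre rule of signs, $g^{(j)}$ has at most $j$ real zeros. The sign patterns follow because $g$ is positive and vanishes at infinity.

(b) We have $g=g_b+bg_b'$, so $(e^{x/b}g_b^{(j)})'=e^{x/b}g^{(j)}/b$. The function $e^{x/b}g_b^{(j)}$ vanishes at $-\infty$ and at the zeros of $g_b^{(j)}$. Rolle's theorem and (a) give the interlacing.

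(c) Differentiating the characteristic function gives
$$
(x-\mu)g=-\tau^2g'-\sum_i\gamma_ib_i^2\,g_{b_i}' .\tag{5.1}
$$
At $x_0(g)$ every $g_{b_i}'$ is nonnegative, by (b). Hence $x_0(g)\le\mu$.

At $x=x_2(g)$, (b) gives $g_{b_i}''\le0$, and so $g'=g_{b_i}'+b_ig_{b_i}''\le g_{b_i}'$. At this point, (5.1) and its derivative give
$$
(x-\mu)g\le-\sigma^2g',\qquad g+(x-\mu)g'\ge0 .
$$
If $x>\mu$, these combine to $(x-\mu)^2\le\sigma^2$. ∎

### Proof of Theorem 2.1(i)

We may take $\sigma=1$. By continuity, it suffices to treat $\tau>0$ and $z>z_0:=8/5$.

Keep the shapes fixed and use the variance components $\omega_0=\tau^2$ and $\omega_i=\gamma_ib_i^2$ as coordinates. Put $b_0=0$, $H=P(S>z)$, and let $g$ be the density of $S$. The derivative of $\log Ee^{tS}$ with respect to $\omega_i$ is $t^2/\{2(1-b_it)\}$. The Gaussian factor justifies differentiation in the Fourier inversion formula, so
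$$
\frac{\partial H}{\partial\omega_i}=-\frac12g_{b_i}'(z),\qquad
\frac{\partial H}{\partial\omega_i}-\frac{\partial H}{\partial\omega_j}=\frac12(b_i-b_j)\,g''_{b_i,b_j}(z).\tag{5.2}
$$

Minimize $H$ over the compact set on which the $\omega_i$ are nonnegative, their sum is $1$, and $\omega_0$ is at least its initial value. We show that all scales vanish at a minimizer. The minimum is then $1-\Phi(z)$.

Suppose that some scale $a=b_i$ is positive at a minimizer. Since $\gamma_i\ge1/2$, we have $a<\sqrt2$. Moving variance from $\omega_i$ to $\omega_0$ cannot decrease $H$. By (5.2), $g_a''(z)\le0$, and so
$$
z\le x_2(g_a).\tag{5.3}
$$

*Step 1: no other scale is positive.* Suppose that $b=b_j>0$ for some $j\ne i$. We claim that $g_{a,b}''(z)\ge0$. If $a\ne b$, this quantity is zero by stationarity. If $a=b$ and it were negative, then by (5.2) a small transfer from $\omega_j$ to $\omega_i$ would decrease $H$.

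By (5.3) and Lemma 5.1(b), $z<x_2(g_{a,b})$. It follows that $z\le x_1(g_{a,b})$, and hence $g_{a,b}'(z)>0$. Therefore
$$
g_a'(z)=g_{a,b}'(z)+b\,g_{a,b}''(z)>0 .
$$
But $g_a$ has mean $a<\sqrt2<z$, which contradicts Lemma 5.1(c).

*Step 2: a single positive scale is impossible.* Put $f=g_a$. We show that $x_2(f)\le z_0$, contrary to (5.3). If $a\le0.4$, Lemma 5.1(c) gives $x_2(f)\le a+\sqrt{1+a^2}<z_0$. So assume $0.4<a<\sqrt2$. Since $z_0>a\ge x_0(f)>x_1(f)$, it suffices to prove $f''(z_0)\ge0$.

The density $f$ has mean $a$ and one gamma component, of scale $a$ and shape $\gamma_i+1$. Apply $1+a\,d/dx$ to its identity (5.1), and use $\tau^2+\gamma_ia^2=1$. With $y=1+ax$, this gives
$$
a\tau^2f''+yf'+xf=0 .
$$
Hence $\theta=a\tau^2f''/f=-yf'/f-x$ satisfies
$$
y\theta'=(x+\theta)^2-1+a\theta-\frac{y^2\theta}{a\tau^2},\qquad\theta(-1/a)=1/a>0.\tag{5.4}
$$

Let $c=(z_0^2-1)/(1+az_0)$. We claim that $\theta(x)>-c(z_0-x)$ on $[-1/a,z_0)$, which gives $\theta(z_0)\ge0$ as required.

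Otherwise there is a first point of equality. At that point $y>0$, $\Delta=z_0-x>0$ and $\theta'\le c$. Substituting $\theta=-c\Delta$ in (5.4) gives
$$
\frac{y(\theta'-c)}\Delta=(1+c)^2\Delta-2z_0(1+c)+\frac{cy^2}{a\tau^2}.
$$
Insert $\Delta=(1+az_0-y)/a$ and minimize the right side over $y$. Since $(1+c)(1+az_0)=z_0(z_0+a)$, we obtain
$$
\frac{y(\theta'-c)}\Delta\ge\frac{1+c}a\Big\{z_0(z_0-a)-\frac{(1+c)^3\tau^2}{4c}\Big\}.\tag{5.5}
$$
As $\tau^2\le1-a^2/2$, the expression in braces is positive provided that the following polynomial is positive:
$$
\begin{aligned}
\Pi(a)&=39(1.6-a)(1+1.6a)^2-(16-8a^2)(1.6+a)^3\\
&=-3.136+37.8a-9.088a^2-54.4a^3+38.4a^4+8a^5 .
\end{aligned}
$$
On $[0.4,\sqrt2]$ we have $3.136/a\le7.84$ and $9.088a<12.86$. Also $54.4a^2-38.4a^3<16.18$, its maximum being at $a=17/18$. Thus
$$
\Pi(a)/a>37.8-7.84-12.86-16.18>0 .
$$
So (5.5) gives $\theta'>c$, a contradiction. ∎

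### Proof of Theorem 2.1(ii)

By scaling and continuity, take $a=1$ and $x>2+\sqrt{\gamma+2}$. Add an independent $\mathcal N(0,\epsilon^2)$ variable to both $S$ and $G-\gamma$, with $\epsilon$ so small that $x>2+\sqrt{\gamma+\epsilon^2+2}$. We let $\epsilon\to0$ at the end.

By (5.2) and Lemma 5.1(c), increasing the Gaussian variance increases the tail at $x>0$. We may therefore assume that the original variance components satisfy $\sum_{i\ge0}\omega_i=\gamma$. Put
$$
K_b(t)=t^2\int_0^1\frac{y\,dy}{1-ybt}.
$$
This equals $\{-\log(1-bt)-bt\}/b^2$ for $b>0$, and $t^2/2$ for $b=0$. For $0\le\rho\le1$, let $S_\rho$ have cumulant generating function
$$
\tfrac12\epsilon^2t^2+\sum_{i\ge0}\omega_i\{(1-\rho)K_{b_i}(t)+\rho K_1(t)\}.
$$
Each $S_\rho$ has the form (2.1), with variance $\gamma+\epsilon^2$, and $S_0$ and $S_1$ are the two variables to be compared. We have
$$
K_1(t)-K_b(t)=(1-b)\,t^3\int_0^1\frac{y^2\,dy}{(1-yt)(1-ybt)} .
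$$
With $g$ the density of $S_\rho$, Fourier inversion gives
$$
\frac d{d\rho}P(S_\rho>x)=\sum_{i\ge0}\omega_i(1-b_i)\int_0^1y^2\,g''_{y,\,yb_i}(x)\,dy .
$$
The density $g_{y,yb_i}$ has mean at most $2$ and variance at most $\gamma+\epsilon^2+2$. By Lemma 5.1, its second derivative at $x$ is positive. Hence $P(S_0>x)\le P(S_1>x)$. ∎

### Proof of Proposition 3.1

The assumptions give $k\asymp d\asymp N$. Put $s=s_2$ and $Q(t)=(1+t)(1+4t)(1+p^2r^2t/s^2)$. The two triples in the proof of Theorem 3.1 have equal products and equal sums of squares, so
$$
(1+p^2t)(1+r^2t)(1+4t/s^2)=Q(t)+Dt^2
$$
for some $D$. Taking $t=-1$ gives
$$
D=\frac{(p^2-1)(r^2-1)(p^2-4)(r^2-4)}{p^2r^2-4}\asymp p^2r^2 .
$$
By Euler's product for $\sinh$,
$$
\frac{\kappa(u)}{\kappa_s(u)}=\prod_{l\ge1}\Big(1+\frac{Dt_l^2}{Q(t_l)}\Big),\qquad t_l=\Big(\frac u{2\pi l}\Big)^2 .
$$
Using (3.4) and $Q\ge1$, we get
$$
\kappa-\kappa_s\le\kappa\log(\kappa/\kappa_s)\le C(pr)^3u^4e^{-(d+1)u}.
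$$
For $u\le1/k$, $Q(t_1)$ is bounded, because $p^2r^2/s^2\le p^2+r^2$. The first factor of the product then gives $\kappa-\kappa_s\ge c(pr)^3u^4$ on this range. In the decomposition $W\overset{\mathcal D}=X_s+J$ we therefore have
$$
EJ\asymp\frac{(pr)^3}{N^5},\qquad\operatorname{Var}J=O\Big(\frac{(pr)^3}{N^6}\Big),\qquad\operatorname{Var}X_s\asymp\frac{pr}{N^2}.
$$
Thus $\eta:=EJ/\operatorname{sd}X_s\asymp(pr)^{5/2}/N^4$.

A log-concave density is bounded by the reciprocal of its standard deviation. Hence the size of Rao's test lies in $[\alpha,\alpha+\eta]$, which proves sufficiency.

Now take a subsequence on which $\eta$ is bounded away from zero. Then $pr\to\infty$, and $X_s$ is asymptotically normal by (2.3) and (3.4). Also $\operatorname{Var}J/(EJ)^2=O(1/(\eta\sqrt{pr}))\to0$. The size is therefore $1-\Phi(z_\alpha-\eta)+o(1)$, which proves the remaining assertions. ∎

### Proof of (1.3)

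Let $y_1=p/r$, $y_2=p/N$ and $h_n^2=y_1+y_2-y_1y_2$. BJYZ define $c_n>d_n>0$ by
$$
(c_n\pm d_n)^2=1+\frac{y_2(1\pm h_n)^2}{y_1(1-y_2)^2}.
$$
With $e_n=c_n-y_2d_n/h_n$, their variance is $2\log\{c_n^2/(c_n^2-d_n^2)\}$ and their centring is
$$
-d\log c_n-(r-p)\log(c_n-d_nh_n)+(N+r)\log e_n+\tfrac12\log\frac{c_n^2-d_n^2}{e_n^2}.
$$
Since $y_1(1-y_2)^2+y_2(1\pm h_n)^2=(h_n\pm y_2)^2$, we have $(c_n,d_n)=(h_n,y_2)/\{\sqrt{y_1}(1-y_2)\}$. It follows that
$$
c_n=\frac{\sqrt{N(d+r)}}d,\qquad c_n-d_nh_n=\sqrt{\frac{d+r}N},\qquad e_n=\frac{N+r}{\sqrt{N(d+r)}},\qquad c_n^2-d_n^2=\frac{N+r}d .
$$
Substitution gives (1.3). ∎

### Proof of Lemma 3.1

By (3.1), $\kappa=Ah/(2u^2)$, where
$$
h(u)=\frac u{1-e^{-u}}\cdot\frac u{\sinh u}.
$$
We first show that
$$
1+\frac u2-\frac{u^2}4\le h(u)\le1+\frac u2-\frac{u^2\xi}{12}.\tag{5.6}
$$
The first factor of $h$ equals $\frac u2+\frac u2\coth\frac u2$, so it lies between $1+u/2$ and $1+u/2+u^2/12$. Since $\sinh u\ge u+u^3/6$,
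$$
h(u)\le1+\frac u2-\frac{u^2}{12}\cdot\frac{1+u}{1+u^2/6},
$$
which gives the upper bound.

For the lower bound it suffices that
$$
(4+2u-u^2)\frac{\sinh u}u-(4+2u)=\sum_{j\ge1}\frac{4+2u-2j(2j+1)}{(2j+1)!}\,u^{2j}\le0 .
$$
For $u\ge4$ this is clear from the left side. For $u<4$, the terms with $j\ge3$ are negative, and the first two add up to $u^2\{(u-2)^2(u-4)-4\}/60<0$. This proves (5.6).

Now write $[j]=1+\xi+\dots+\xi^{j-1}$, with $[0]=0$, so that $\kappa=\xi^{d+1}[p][r]/(1+\xi)$. If $p$ or $r$ is even, this is a polynomial in $\xi$ with nonnegative integer coefficients, divisible by $\xi^{d+1}$. By (2.2) we may take $\kappa_\pm=\kappa$.

If both are odd, then $p,r\ge3$ and
$$
[p][r]=[p-1][r]+\xi^{p-1}[r-3]+\xi^{p+r-4}[3].
$$
Hence $\kappa=R(\xi)+\xi^l[3]/(1+\xi)$, where $l=d+p+r-3$ and $R$ is a polynomial of the kind just described. We have the identities
$$
\frac{[3]}{1+\xi}=\frac34(1+\xi)+\frac{(1-\xi)^2}{4(1+\xi)}=1+\frac{\xi^{3/2}}2-\frac{\xi^{3/2}(1-\sqrt\xi)^2}{2(1+\xi)} .
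$$
Define
$$
\kappa_-=R+\tfrac34\xi^l(1+\xi),\qquad\kappa_+=R+\xi^l\big(1+\tfrac12\xi^{3/2}\big).
$$
These are kernels of gamma sums with the required shapes and scales, and $\kappa_-\le\kappa\le\kappa_+$.

By the arithmetic–geometric mean inequality, $[j]\ge j\xi^{(j-1)/2}$. Therefore $A\ge9\xi^{l-1}(1-\xi)^2$, and
$$
\frac{\kappa-\kappa_-}A\le\frac\xi{36(1+\xi)}\le\frac1{72},\qquad
\frac{\kappa_+-\kappa}A\le\frac{\xi^{5/2}}{18(1+\xi)(1+\sqrt\xi)^2}\le\frac\xi{144}.
$$
Together with (5.6), and since $\frac14+\frac1{36}=\frac5{18}$ and $\frac1{72}<\frac1{12}$, this proves the lemma. ∎
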